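\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\RACO}{R_{\mathrm{ACO}}}
\newcommand{\Fe}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{Polylogarithmic Packet-splitting for Near-optimal Omniscience of Finite Linear Sources with Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many chunks a packet must be split into for communication for omniscience (CO) to approach its asymptotic optimum when some users are helpers, who transmit but need not decode. The source may be any source with an integer-valued entropy function, e.g., a finite linear source. Let $V$ be the user set and let $C$ be the total entropy minus the asymptotic minimum sum-rate, which is the secret key capacity. We show that $n=O(\epsilon^{-2}\log^5|V|)$ chunks retain a saving of at least $(1-\epsilon)C-O(\log^3|V|)/n$, whereas direct rounding only guarantees $C-|V|/n$. The rates are found in polynomial time by an algorithm that either adds a chunk or moves rate from helpers to fused groups of active users. We also show that $n\geq2$ chunks attain the minimum sum-rate within a factor $1+O((\log n)/n)$ for any number of users, and that a factor $1+\Omega(1/n)$ is unavoidable in some systems with arbitrarily large sum-rate. Exact optimality takes fewer than $|V|$ chunks without helpers. With helpers, it takes $|V|^{\Theta(|V|)}$ chunks in the worst case.
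\end{abstract}

\section{Introduction}

In the communication for omniscience (CO) problem of Csisz\'ar and Narayan \cite{CN}, the users in a set $V$ observe correlated sources and broadcast messages until every \emph{active} user knows all the observations. The remaining users are \emph{helpers}. The total entropy minus the minimum sum-rate is the saving $C$ due to side information, and it equals the secret key capacity of the active users \cite{CN}. Coded cooperative data exchange (CCDE) \cite{Roua,Milo} is the special case in which the observations are sets of packets. The optimal rates are usually fractional. To implement them, each packet is split into $n$ chunks, or $n$ source samples are coded together, so $n$ determines the delay and the size of the code.

Without helpers, the effect of $n$ is known exactly. Ding \emph{et al.}\ \cite{MDA} solve the asymptotic problem by Dilworth truncations over fused user sets, and one more truncation solves the non-asymptotic problem. The integral optimum is the ceiling of the fractional one. Hence less than one chunk of transmission is lost for every $n$, and some $n<|V|$ loses nothing \cite{Court,DingIT}. The corresponding one-shot key length is given in \cite{OneShot}.

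These arguments rest on a partition formula for the minimum sum-rate, which can fail once there are three active users and three helpers \cite{ChanTight,PB}. The asymptotic problem with helpers is still a tractable linear program \cite{CN,Milo}, and for finite linear sources its optimum is attained at some finite block length \cite{ChanLinear,ChanDelay}. Much less is known about short block lengths. Nitinawarat and Narayan \cite{NN} study the integer program for sources defined by graphs. For CCDE, the hypergraph orientation theorem of Kir\'aly and Lau \cite{KL} implies that a saving of $\lfloor C/2\rfloor$ is possible without splitting. For general linear sources, the only estimate that we know comes from rounding the rates up, which costs up to $|V|/n$. It asks for a number of chunks proportional to the number of users.

In this paper, we show that polylogarithmic splitting is enough for every integer-valued entropy function. With $n=O(\epsilon^{-2}\log^5|V|)$ chunks, the saving is at least $(1-\epsilon)C-O(\log^3|V|)/n$ (Theorem~\ref{theo:main}). The guarantee is relative to $C$, which can be far smaller than the sum-rate. If the loss is measured against the sum-rate instead, the dependence on $|V|$ disappears: the ratio to the asymptotic optimum is $1+O((\log n)/n)$ (Theorem~\ref{theo:sum}). We show that this is tight up to the factor $\log n$, and that exact optimality can require $|V|^{\Omega(|V|)}$ chunks even in CCDE (Theorem~\ref{theo:lower}). Three existing ideas enter the upper bounds: the fusion of tight user sets in \cite{MDA}, Tutte's linking theorem \cite{Tutte}, and the counting of tight constraints used in iterative rounding \cite{LRS}. The new step is Lemma~\ref{lem:halve}. It shows that, when an extra chunk cannot make many rates integral, a small sacrifice of the saving removes most of the constraints that keep the rates fractional.

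\section{System Model}

Let $A\subseteq V$ be the set of active users, with $t=|A|\geq2$, and let $G=V\setminus A$ be the set of helpers. User $i$ observes $n$ independent copies of $\mathsf{Z}_i$. Write $H(X)$ for the entropy of $(\mathsf{Z}_i:i\in X)$ and $H(X|Y)=H(X\cup Y)-H(Y)$. \emph{Throughout the paper, $H$ is integer-valued.} Apart from this, the upper bounds only use the fact that $H$ is a polymatroid rank function, i.e., normalized, nondecreasing and submodular.

For a vector $x\in\mathbb{R}^V$, let $x(X)=\sum_{i\in X}x_i$. The characteristic vector of $X$ is $\chi_X$. A rate vector $r$ is \emph{achievable} if and only if \cite{CN}
\begin{equation}\label{eq:SW}
 r(X)\geq H(X|V\setminus X)\qquad\text{for all }X\subseteq V\text{ with }A\not\subseteq X.
\end{equation}
Since $t\geq2$, these constraints imply $r\geq0$.

\subsection{Asymptotic and Non-asymptotic Models}

The minimum sum-rates in the asymptotic model and at block length $n$ are
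\[
 \RACO=\min\{r(V): r\text{ achievable}\},\qquad
 R_n=\min\{r(V): r\text{ achievable},\ nr\in\mathbb{Z}^V\}.
\]
For $A=V$ and $n=1$, the latter is the non-asymptotic problem in \cite{MDA}. The corresponding savings are
\[
 C=H(V)-\RACO,\qquad C_n=H(V)-R_n .
\]

\subsection{Corresponding Linear and CCDE Systems}

In a \emph{finite linear source}, each $\mathsf{Z}_i$ is a linear function of a uniform vector over a finite field. With entropy measured in field symbols, $H$ is a rank function and so is integer-valued. In CCDE, each $\mathsf{Z}_i$ is a set of packets and $H(X)$ counts the packets held in $X$.

If the field has more than $t$ elements, every achievable $r$ with $nr$ integral is implemented by a linear code, by the usual multicast argument. Let user $i$ send $nr_i$ combinations with indeterminate coefficients. By Rado's theorem \cite{Schrijver} and \eqref{eq:SW}, each active user has a decoding minor that is a nonzero polynomial. The product of these minors has degree at most $t$ in each coefficient, so it is nonzero at some point. A linear complement of the transmissions is known to all active users and independent of the broadcast. Thus a perfect secret key of $nC_n$ symbols is obtained from $n$ samples.

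\begin{example}
Let $A=\{1,2,3\}$ and $G=\{4,5,6,7\}$. Each pair of helpers $i<j$ shares a packet $\mathsf{W}_{ij}$. User $1$ holds all packets except $\mathsf{W}_{45},\mathsf{W}_{67}$, user $2$ all except $\mathsf{W}_{46},\mathsf{W}_{57}$, and user $3$ all except $\mathsf{W}_{47},\mathsf{W}_{56}$. The sum-rate is at least $2$. Equality requires silent active users and $r_i+r_j\geq1$ for all pairs of helpers. So the only optimal vector is $(0,0,0,\frac12,\frac12,\frac12,\frac12)$. Here $\RACO=R_2=2$, but $R_1=3>\lceil\RACO\rceil$.
\end{example}

\section{Preliminaries}

\subsection{Submodularity and Base Polyhedra}

For a normalized submodular function $f$, let $P(f)=\{x:x(S)\leq f(S),\ \forall S\subseteq V\}$ and $B(f)=\{x\in P(f):x(V)=f(V)\}$. We use the following facts \cite{Fuji,Frank,Schrijver}.
\begin{itemize}
\item[(P1)] The maximum of $b(X)$ over $B(f)$ is $f(X)$. If $f$ is integer-valued, the vertices of $B(f)$ are integral.
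\item[(P2)] If $f_1,f_2$ are integer-valued, every integral vector in $B(f_1+f_2)$ is a sum of integral vectors in $B(f_1)$ and $B(f_2)$.
\item[(P3)] A nonempty set $\{b\in B(f):l\leq b\leq u\}$ is the base polyhedron of the submodular function $X\mapsto\min_Y\{f(Y)+u(X\setminus Y)-l(Y\setminus X)\}$.
\item[(P4)] If $b,b'\in B(f)$ and $b_v<b'_v$, there is $u$ with $b_u>b'_u$ such that $b+\eta(\chi_v-\chi_u)\in B(f)$ for all small $\eta>0$.
\item[(P5)] If $h$ is integer-valued and intersecting submodular on the nonempty subsets of $A$, the maximum of $x(A)$ subject to $x(Q)\leq h(Q)$ for all nonempty $Q\subseteq A$ is attained by an integral vector. This is the integrality of the Dilworth truncation.
\end{itemize}

A \emph{ring} is a nonempty family of sets closed under union and intersection. The \emph{blocks} of a maximal chain $S_1\subset\dots\subset S_c$ in a ring are $S_1$ and the differences $S_j\setminus S_{j-1}$. Every member $S$ of the ring is a union of blocks, because $S_{j-1}\cup(S\cap S_j)$ must equal $S_{j-1}$ or $S_j$. For a family $\Sa$ and $E\subseteq V$, let $\rk_E(\Sa)$ be the dimension of the span of $\{\chi_{S\cap E}:S\in\Sa\}$. For a ring, $\rk_E$ is therefore at most the number of blocks that meet $E$.

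Suppose that $x$ satisfies a system of linear constraints on sums $x(S)$. To \emph{sparsify $x$ on $F'$} is to fix the coordinates outside $F'$, confine each $v\in F'$ to $[\lfloor x_v\rfloor,\lceil x_v\rceil]$, and move to a vertex of the resulting polytope. Let $E$ be the set of coordinates in $F'$ that are fractional at this vertex, and let $\Sa$ contain the sets whose constraints hold there with equality. Then
\begin{equation}\label{eq:vertex}
 |E|\leq\rk_E(\Sa).
\end{equation}

\subsection{Rate Vectors with a Given Saving}

From now on, $x$ counts transmitted chunks and $J$ is the current number of chunks per packet. The \emph{slack} of $S$ is $g_x(S)=JH(S)-x(S)$, and its \emph{trace} is $S\cap A$. For $k\geq0$, let $\Fe(J,k)$ be the set of all $x$ such that
\begin{equation}\label{eq:F}
 g_x(S)\geq0\ \ (S\subseteq G),\qquad g_x(S)\geq k\ \ (S\cap A\neq\emptyset),\qquad g_x(V)=k.
\end{equation}
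For such $x$, the vector $x/J$ is achievable with saving $k/J$. In particular, $x\geq0$. A set that meets $A$ is \emph{tight} if its slack is $k$. By submodularity, the union and the intersection of two tight sets with intersecting traces are tight. It is immediate from \eqref{eq:F} that
\begin{equation}\label{eq:moves}
 x+b\in\Fe(J+1,k)\ \ \text{for }b\in B(H),\qquad x+K\chi_a\in\Fe(J,k-K)\ \ \text{for }a\in A,\ 0\leq K\leq k.
\end{equation}
Let $F(x)=\{v\in G:x_v\notin\mathbb{Z}\}$ be the set of \emph{fractional helpers}.

\begin{lemma}\label{lem:basic}
(a) If $r$ is optimal in the asymptotic model, then $Jr\in\Fe(J,JC)$.
(b) $C_n\geq0$. If $x\in\Fe(J,k)$ and $J\leq n$, then $nC_n\geq\lfloor k-|F(x)|\rfloor$.
\end{lemma}
\begin{IEEEproof}
(a) Let $r'$ be maximal in $P(H)$ subject to $0\leq r'\leq r$. Let $T$ be the largest set with $r'(T)=H(T)$. Then $r'=r$ outside $T$. If $S$ meets $A$,
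\[
 r'(V\setminus S)\geq H(T)-H(T\cap S)+H(V)-H(S\cup T)\geq H(V)-H(S).
\]
So $r'$ is achievable, and optimality gives $r=r'\in P(H)$. The other constraints in \eqref{eq:F} are rewritings of \eqref{eq:SW}.

(b) An integral vector in $B(H)$ is achievable, so $C_n\geq0$. By adding such vectors to $x$, we may assume $J=n$. Put $k'=\lfloor k-|F(x)|\rfloor$. Round the helper coordinates up to an integral vector $z$, and raise one active coordinate until the total is $nH(V)-k'$. Achievability is preserved. For these helper coordinates and this total, achievability is equivalent to
\[
 x(Q)\leq h(Q):=\min_{Y\subseteq G}\{nH(Q\cup Y)-z(Y)\}-k'\qquad(\emptyset\neq Q\subseteq A).
\]
The function $h$ is integer-valued and intersecting submodular, and $h(A)\leq nH(V)-z(G)-k'=x(A)$. So the active coordinates attain the maximum in (P5), and they can be replaced by integral ones with the same sum.
\end{IEEEproof}

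\section{Algorithm}\label{sec:algo}

Put $\ell=1+\lceil\log_2|V|\rceil$. By Lemma~\ref{lem:basic}, it suffices to reduce the number of fractional helpers while spending few chunks and little saving. Algorithm~\ref{algo:round} does so with the two operations described below. Its guarantee is part (a) of the following theorem, which is proved in Appendix~\ref{app:main}. Part (b) is a variant for few active users.

\begin{theorem}\label{theo:main}
Let $H$ be integer-valued and let $A\subseteq V$ with $t=|A|\geq2$.
\begin{itemize}
\item[(a)] If $0<\epsilon<1$ and $n\geq4800\,\ell^5/\epsilon^2$, then
\[
 C_n\geq(1-\epsilon)\,C-\frac{128\,\ell^3}{n}.
\]
\item[(b)] For every $n\geq1$,
\[
 C_n\geq\Big(1-\frac{4(t+3)\ell^2}{n}\Big)C-\frac{4t^2}{n}.
\]
\end{itemize}
\end{theorem}

The additive term in (a) is at most $\epsilon^2/150$. Some additive term is needed even without helpers. For uniform symbols subject to one parity check, $C=1/(|V|-1)$ and $C_n=0$ for $n<|V|-1$.

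\begin{algorithm}[t]
\small
\KwIn{$V$, $A$, an oracle for $H$, and $\epsilon,n$ as in Theorem~\ref{theo:main}(a)}
\KwOut{an integral vector $x$ such that $x/n$ is achievable}
find an asymptotically optimal $r$ and the value $C$\;
$K\leftarrow128\ell+\epsilon nC/(2\ell^2)$, \ $s\leftarrow\lceil148\ell^3/\epsilon\rceil$, \ $J\leftarrow n-16s\ell^2$, \ $x\leftarrow Jr$, \ $k\leftarrow JC$\;
\lIf{$k\leq\ell^2K$}{return an integral vector in $B(nH)$}
\While{$|F(x)|\geq K$}{
 choose $X_1,\dots,X_\ell\subseteq F(x)$ that separate every pair in $F(x)$, by binary labels\;
 \eIf{$\kappa(X_j)\geq|F(x)|/(16s\ell)$ for some $j$}{
  add a chunk by Lemma~\ref{lem:link} and set $J\leftarrow J+1$\;}{
  halve $|F(x)|$ by the repeated draining in Lemma~\ref{lem:halve} and set $k\leftarrow k-\ell K$\;}
}
return the integral vector constructed in Lemma~\ref{lem:basic}(b)\;
\caption{Rounding by Splitting and Fusion}\label{algo:round}
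\end{algorithm}

\subsection{Adding a Chunk}

A new chunk can be delivered at any rates in $B(H)$. We choose them to cancel fractional parts. Let $\lambda(Y)=H(Y)+H(V\setminus Y)-H(V)$. For $F=F(x)$ and $X\subseteq F$, define
\begin{equation}\label{eq:kappa}
 \kappa(X)=\min_{Y\subseteq V}\big\{\lambda(Y)+|F\cap(X\triangle Y)|\big\}.
\end{equation}
The first half of the next proof is a polymatroid form of Tutte's linking theorem \cite{Tutte}.

\begin{lemma}\label{lem:link}
For $x\in\Fe(J,k)$ and $X\subseteq F(x)$, there is $x'\in\Fe(J+1,k)$ with $|F(x')|\leq|F(x)|-\kappa(X)$.
\end{lemma}
\begin{IEEEproof}
Intersect $B(\lambda)$ with the box that is $[0,1]$ on $X$, $[-1,0]$ on $F\setminus X$ and $\{0\}$ elsewhere. The intersection contains $0$. By (P1) and (P3), it contains an integral $d$ with $d(X)=\kappa(X)$. The function $Y\mapsto H(V\setminus Y)-H(V)$ has base polyhedron $-B(H)$. So (P2) gives $d=b^1-b^0$ with integral $b^0,b^1\in B(H)$.

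Let $Z=\{v\in X:d_v=1\}$, so that $|Z|=\kappa(X)$. Maximize $b(Z)$ over all $b\in B(H)$ that lie coordinate-wise between $b^0$ and $b^1$ and satisfy $b_v\leq b^0_v+\lceil x_v\rceil-x_v$ for $v\in Z$. If one of these last inequalities is strict, apply (P4) to $b$, $b^1$ and $v$. The resulting $u$ is outside $Z$, so $b(Z)$ can be increased. Hence all of them are equalities, and $x+b$ is integral on $Z$. Outside $F$ we have $b=b^0$. By \eqref{eq:moves}, we can take $x'=x+b$.
\end{IEEEproof}

\subsection{Draining Helpers and Fusing Users}

The second operation gives up $K$ units of saving and moves rate from helpers to active users, down to a prescribed lower bound $y$.

\begin{lemma}\label{lem:drain}
Let $x\in\Fe(J,k)$, $y\leq x$ and $0<K\leq k$. There is $x'\in\Fe(J,k-K)$, with $y\leq x'\leq x$ on $G$ and $x'\geq x$ on $A$, that has the following property. Let $U=A\cup\{v\in G:x'_v=y_v\}$, and let $\T$ be the family of maximal subsets of $U$ that are tight for $x'$. Then the traces of the members of $\T$ partition $A$, and
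\begin{equation}\label{eq:parts}
 K|\T|\leq(x'-y)(V)=(x-y)(V)+K.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The vectors in $\Fe(J,k-K)$ with the stated bounds form a polytope, which is nonempty by \eqref{eq:moves}. Let $x'$ minimize $x'(G)$ over it. For $a\in A$, let $T(a)$ be the smallest tight set containing $a$. It exists because $V$ is tight. If $v\in T(a)\cap G$ and $x'_v>y_v$, a small amount can be moved from $v$ to $a$, since no tight set contains $a$ and omits $v$. This contradicts minimality, so $T(a)\subseteq U$. Therefore $\T$ covers $A$, and its traces are disjoint by maximality.

For $T\in\T$ we have $x'(T)=JH(T)-k+K\geq x(T)+K$. No helper coordinate has increased, so $(x'-x)(T\cap A)\geq K$. Summing over $\T$ gives $K|\T|\leq(x'-x)(A)\leq(x'-y)(V)$.
\end{IEEEproof}

We call this operation \emph{draining $x$ towards $y$}. The members of $\T$ play the role of the fused users in \cite{MDA}. Here they may overlap in helpers, and they need not cover $G$.

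\section{Minimum Sum-rate Problem}

When the loss is compared with the sum-rate, draining and sparsifying suffice, and the bound does not depend on the number of users.

\begin{theorem}\label{theo:sum}
If $H$ is integer-valued and $n\geq2$, then
\[
 R_n\leq\Big(1+\frac{2\lceil\log_2n\rceil+4}{n}\Big)\RACO .
\]
\end{theorem}
\begin{IEEEproof}
Write $R=\RACO$ and $L=\lceil\log_2n\rceil$. By \eqref{eq:SW}, $H(V|T)\leq R$ whenever $T$ meets $A$. If $R<1$, all these integers vanish and $R_n=R=0$. So assume $R\geq1$, and put $K=2R$. If $nC\leq LK$, the claim follows from $C_n\geq0$. Otherwise, start from $x=nr\in\Fe(n,nC)$ with $r$ optimal, and perform $L$ rounds as follows.

Drain $x$ towards a vector $y$ that equals $x$ on $A$. On $G$, take $y=0$ in the first round and $y=\lfloor x\rfloor$ in the later ones. All helpers in the members of $\T$ are now integral. Then sparsify on the fractional helpers, subject to \eqref{eq:F}. The members of $\T$ stay tight. Let $E$ be the remaining set of fractional helpers.

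If $S$ is tight, so is $S\cup T$ for any $T\in\T$ that shares an active user with $S$. If $S\subseteq G$ has zero slack, then $S\cup T$ is tight for every $T\in\T$, by submodularity. In both cases $(S\cup T)\cap E=S\cap E$. By \eqref{eq:vertex}, $|E|$ is at most the sum over $T\in\T$ of $\rk_E$ of the ring of tight supersets of $T$. A block $S'\setminus S$ of this ring that meets $E$ has positive rate, and this rate equals $n(H(S')-H(S))$. There are at most $H(V|T)\leq R$ such blocks. Hence $|E|\leq R|\T|$.

Let $m_j$ be the number of fractional helpers after round $j$. By \eqref{eq:parts}, $m_1\leq nR/2+R$ and $m_{j+1}\leq m_j/2+R$. So $m_L\leq3R$. Lemma~\ref{lem:basic}(b) gives $n(R_n-R)\leq LK+3R+1\leq(2L+4)R$.
\end{IEEEproof}

\section{Lower Bounds}

\begin{theorem}\label{theo:lower}
\begin{itemize}
\item[(a)] For every $n\geq1$ and every positive multiple $M$ of $2n$, there is a CCDE system with four active users and $2M$ helpers in which $\RACO=M$, $C=3M$ and
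\[
 R_n\geq\Big(1+\frac1{300n}\Big)\RACO,\qquad C_n\leq\Big(1-\frac1{900n}\Big)C.
\]
\item[(b)] For every integer-valued $H$, some $n\leq|V|^{|V|/2}$ has $R_n=\RACO$. There are arbitrarily large CCDE systems with $\RACO=2$ in which $R_n=\RACO$ requires $n\geq|V|^{(1/8-o(1))|V|}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Both lower bounds use one construction. Give each $a\in A$ a partition $\Pi_a$ of $G$ and positive integers $c_{a,B}$, $B\in\Pi_a$, whose sum $\rho$ does not depend on $a$. Create $c_{a,B}$ packets that are held by the users in $B\cup(A\setminus\{a\})$. Then \eqref{eq:SW} says that $r\geq0$ and
\[
 \sum_{B\in\Pi_a}\max\{c_{a,B}-r(B),0\}\leq r(A\setminus\{a\})\qquad(a\in A).
\]
Let $r$ be achievable and put $e=r(V)-\rho$. The inequality gives $r_a\leq e$ for every $a$, so its left side is at most $(t-1)e$. The sum of $\max\{r(B)-c_{a,B},0\}$ equals that left side plus $r(G)-\rho$, and so is at most $e$. Hence
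\begin{equation}\label{eq:robust}
 \sum_{B\in\Pi_a}|r(B)-c_{a,B}|\leq te .
\end{equation}
If the equations $r(B)=c_{a,B}$ have a nonnegative solution on $G$, it follows that $\RACO=\rho$ and that every optimal vector solves them.

(a) By \cite{MSS}, there is a $3$-regular bipartite multigraph with sides $G_1,G_2$ of size $M$ and second eigenvalue at most $2\sqrt2$. Every set $S$ of at most $M$ vertices is then left by at least $(3-2\sqrt2)|S|/2\geq|S|/12$ edges. Let $G=G_1\cup G_2$ and decompose the edges into three perfect matchings. These are the partitions of three active users, with one packet per edge. The fourth user has the partition $\{G_1,G_2\}$, with $M/(2n)$ and $M-M/(2n)$ packets. The rates $1/(2n)$ on $G_1$ and $1-1/(2n)$ on $G_2$ solve the equations. So $\RACO=M$ and $H(V)=4M$.

Let $r$ be achievable with $nr$ integral. Put $\psi=r$ on $G_1$ and $\psi=1-r$ on $G_2$, and let $\psi_0\in\frac1n\mathbb{Z}$ be a median of $\psi$. By \eqref{eq:robust}, the sum of $|\psi_u-\psi_v|$ over all edges is at most $12e$. Applying the expansion bound to the level sets above and below $\psi_0$ gives $\sum_v|\psi_v-\psi_0|\leq144e$. Also, $|r(G_1)-M/(2n)|\leq4e$. Thus
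\[
 \frac{M}{2n}\leq\Big|M\psi_0-\frac{M}{2n}\Big|\leq148e,
\]
which gives $e\geq M/(300n)$.

(b) An optimal vertex of \eqref{eq:SW} solves a nonsingular $0/1$ system with an integral right side. Cramer's rule and Hadamard's inequality give the upper bound.

Alon and Vu \cite{AV} show that there are invertible $d\times d$ $0/1$ matrices $\Gamma$ whose inverse has an entry of absolute value $\gamma=d^{(1/2-o(1))d}$. Let $u=\Gamma^{-1}\chi_j$ be the column that contains it. In $[\,\Gamma\ \ {-\chi_j}\,]$, negate the columns $i\leq d$ with $u_i<0$. The resulting matrix $\Gamma'$ has entries in $\{0,\pm1\}$, and its kernel is spanned by $w=(|u_1|,\dots,|u_d|,1)$.

Take helpers $v_i,v'_i$ for $1\leq i\leq d+1$. Every $\Pi_a$ has two parts, with one packet each. One active user separates all the $v_i$ from all the $v_i'$. For each $i$, another has the same partition with $v_i$ and $v_i'$ exchanged, which forces $r_{v_i}=r_{v'_i}$. For each row of $\Gamma'$, one more active user puts $v_i,v_i'$ in the first part if the $i$th entry is $1$, in the second part if it is $-1$, and in different parts if it is $0$. Both parts are nonempty because the row is orthogonal to $w$. The unique solution of the equations is $r_{v_i}=r_{v_i'}=w_i/\sum_hw_h$. Since $0<r_{v_{d+1}}\leq1/\gamma$, exact optimality requires $n\geq\gamma$. The system has $4d+4$ users.
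\end{IEEEproof}

\section{Complexity}

For rational $\epsilon$, Algorithm~\ref{algo:round} runs in oracle time polynomial in $|V|$ and the encoding lengths of $n$, $\epsilon$ and $H(V)$. Each iteration decreases $|F(x)|$, so there are at most $|V|$ iterations. An iteration consists of polynomially many submodular function minimizations, at most one polymatroid intersection to obtain $b^0$ and $b^1$, and $O(\ell)$ linear programs. The constraints of these programs are separated by submodular function minimization, so optimal vertices can be found in polynomial time \cite{GLS}. All constraint matrices have entries in $\{0,\pm1\}$. Passing to a vertex therefore multiplies the common denominator of the data by at most $|V|^{|V|/2}$, and the encoding lengths stay polynomial. The last step is one Dilworth truncation on $A$, as in \cite{MDA}. The proof of Theorem~\ref{theo:sum} gives a polynomial-time algorithm for the same reasons.

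\section{Conclusion}

For integer-valued entropy functions, helpers raise the worst-case splitting needed for exact optimality from fewer than $|V|$ chunks to $|V|^{\Theta(|V|)}$. Near-optimality remains cheap. A polylogarithmic number of chunks retains a fraction $1-\epsilon$ of the secret key capacity up to a small additive term, and a number independent of $|V|$ gives a nearly optimal sum-rate. Three questions remain open. We do not know whether the factors of $\log|V|$ in Theorem~\ref{theo:main} are necessary, whether $\epsilon^{-2}$ can be replaced by $\epsilon^{-1}$ when there are many active users, or whether the factor $\log n$ in Theorem~\ref{theo:sum} can be removed.

\appendices

\section{Proof of Theorem~\ref{theo:main}}\label{app:main}

We first construct a function $\tau$ that bounds how many fractional helpers a ring of constraints can account for. We then drain the helpers at geometrically decreasing scales, so that sets with a large value of $\tau$ are no longer tight.

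\subsection{Counting Constraints}

Fix $x\in\Fe(J,k)$, and put $F=F(x)$ and $m=|F|$. Let $X_1,\dots,X_\ell\subseteq F$ separate every pair in $F$. Let $Y_j$ attain $\kappa(X_j)$ in \eqref{eq:kappa}, and define
\[
 D=\sum_{j=1}^\ell\kappa(X_j),\qquad W_0=\bigcup_{j=1}^{\ell}F\cap(X_j\triangle Y_j),\qquad
 \tau(S)=\sum_{j=1}^\ell\big[H(S)-H(S|Y_j)-H(S|V\setminus Y_j)\big].
\]
Two users are in the same \emph{cell} if no $Y_j$ separates them. We have $|W_0|\leq D$, and each cell contains at most one element of $F\setminus W_0$.

\begin{lemma}\label{lem:tau}
The function $\tau$ is integer-valued and nondecreasing, with $\tau(\emptyset)=0$ and $\tau(V)\leq D$. For $0\leq\theta\leq J/\ell$, the function $JH-\theta\tau$ is a polymatroid rank function. If $S\subseteq S'$ and $\tau(S)=\tau(S')$, then for every $j$
\begin{equation}\label{eq:split}
 H\big(S\cup(S'\cap Y_j)\big)+H\big(S\cup(S'\setminus Y_j)\big)=H(S)+H(S').
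\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\tau(V)=\sum_j\lambda(Y_j)\leq D$. The function $JH-\theta\tau$ is a nonnegative combination of $H$, $H(\cdot|Y_j)$ and $H(\cdot|V\setminus Y_j)$. For $S\subseteq S'$, put $P=(S'\setminus S)\cap Y_j$ and $Q=(S'\setminus S)\setminus Y_j$. From $S$ to $S'$, the $j$th term of $\tau$ increases by
\[
 H(P\cup Q|S)-H(Q|S\cup Y_j)-H(P|S\cup(V\setminus Y_j))\geq H(P\cup Q|S)-H(Q|S\cup P)-H(P|S\cup Q).
\]
The right side equals $H(S\cup P)+H(S\cup Q)-H(S)-H(S')\geq0$. This proves monotonicity and \eqref{eq:split}.
\end{IEEEproof}

Call a ring $\Ri$ \emph{full} for a vector $z$ if the following holds. Whenever two members $S\subset S'$ have the same trace and the same value of $\tau$, the members of $\Ri$ in the interval $\{S'':S\subseteq S''\subseteq S'\}$ are exactly the minimizers of $g_z$ on this interval.

\begin{lemma}\label{lem:ring}
Let $E\subseteq F(z)$, and suppose that each $v\in E$ is the only element of $F(z)$ in its cell. Let $\Ri$ be a ring that is full for $z$ and has largest member $M$. If every chain in $\Ri$ has at most $\nu$ distinct nonempty traces, and the smallest member of $\Ri$ is empty or meets $A$, then $\rk_E(\Ri)\leq\nu+\tau(M)$.
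\end{lemma}
\begin{IEEEproof}
Take a maximal chain. At most $\nu$ blocks meet $A$, and $\tau$ increases across at most $\tau(M)$ blocks. Consider any other nonempty block $S'\setminus S$. By \eqref{eq:split} and fullness, $S\cup(S'\cap Y_j)\in\Ri$ for every $j$. The chain is maximal, so no $Y_j$ splits the block, and the block lies in one cell. Fullness also gives $g_z(S)=g_z(S')$, so $z(S'\setminus S)=J(H(S')-H(S))$ is an integer. The block consists of helpers and cannot contain exactly one fractional helper. Hence it does not meet $E$.
\end{IEEEproof}

\begin{lemma}\label{lem:cover}
Let $\Sa$ be a family with a largest member $M$, whose trace is partitioned into $q$ sets called atoms. Suppose that the trace of each member is a nonempty union of atoms, and that $\Sa$ contains the union and the intersection of any two members that share an atom. Then there are at most $q$ rings of the form
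\[
 \{S\in\Sa:a_j\in S\subseteq M_j\},\qquad M_j\in\Sa,\quad a_j\in M_j\cap A,
\]
whose characteristic vectors span those of $\Sa$, such that each atom lies in at most $1+\log_2q$ of the sets $M_j$.
\end{lemma}
\begin{IEEEproof}
We use induction on $q$. Let $S_0$ be a minimal member with more than $q/2$ atoms, and choose $a\in S_0\cap A$. The first ring consists of all members that contain $a$. Consider the maximal members among those that share no atom with $S_0$, together with the maximal members among those contained in $S_0\setminus\{a\}$. These sets have pairwise disjoint traces. Each has at most $q/2$ atoms, and none contains the atom of $a$. Apply the induction hypothesis to the members contained in each of them. This gives the two numerical bounds.

A member that shares no atom with $S_0$ is spanned by induction. For any other member $S$, we have $\chi_S=\chi_{S\cap S_0}+\chi_{S\cup S_0}-\chi_{S_0}$. The last two sets belong to the first ring. The set $S\cap S_0$ either belongs to the first ring or is contained in $S_0\setminus\{a\}$.
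\end{IEEEproof}

\subsection{Halving the Number of Fractional Helpers}

\begin{lemma}\label{lem:halve}
In the above setting, let $K$ be a real number and $s$ an integer such that
\begin{equation}\label{eq:cond}
 m\geq K\geq128\ell,\qquad k\geq\ell K,\qquad 8\ell\Big(\frac{8k}{K}+5\ell\Big)\leq s\leq\frac{J}{\ell},\qquad D\leq\frac{m}{16s}.
\end{equation}
Then some vector in $\Fe(J,k-\ell K)$ has at most $m/2$ fractional helpers.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the initial lower bound.} Let $w$ equal $\lfloor x\rfloor$ on $G$ and $x$ on $A$. Start from the zero vector and raise the coordinates one at a time, helpers first, as far as the conditions $y\leq w$ and $y\in P(JH-s\tau)$ allow. Call the result $y^0$. It is integral on $G$, because $JH-s\tau$ is an integer-valued polymatroid rank function. Every $v$ with $y^0_v<w_v$ lies in the largest set $S$ with $y^0(S)=JH(S)-s\tau(S)$. Since $w\leq x\in P(JH)$,
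\[
 (w-y^0)(V)=w(S)-JH(S)+s\tau(S)\leq sD.
\]
Therefore $(x-y^0)(V)\leq m+sD\leq2m$, and $W_1=\{v\in G:y^0_v<w_v\}$ has at most $sD$ elements.

Let $F'$ consist of the elements of $F$ whose cell does not meet $W_0\cup W_1$. Each cell has at most one element of $F\setminus W_0$, so
\begin{equation}\label{eq:excluded}
 |(F\cup W_1)\setminus F'|\leq2|W_0\cup W_1|\leq2(s+1)D.
\end{equation}

\emph{Step 2: draining at all scales.} Put $L=\lfloor\log_2(m/K)\rfloor$, so that $0\leq L\leq\ell-1$. Let $x^{-1}=x$. For $i=0,\dots,L$, drain $x^{i-1}$ towards $y^i$ by Lemma~\ref{lem:drain}, obtaining $x^i$, $U_i$ and $\T_i$, and then set
\[
 y^{i+1}=\tfrac12(x^i+y^i).
\]
Write $\bar x=x^L\in\Fe(J,k-(L+1)K)$, $q_i=|\T_i|$, $\theta_i=2^{-i}s$ and $\T_{L+1}=\{V\}$.

We have $y^i\leq y^{i+1}\leq x^i$. Since $x^i\in P(JH)$, induction gives
\begin{equation}\label{eq:y}
 y^i\in P(JH-\theta_i\tau).
\end{equation}
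A helper in $U_i$ has equal coordinates in $x^i$ and $y^i$, and neither changes afterwards. So $U_i\subseteq U_{i+1}$ for $i<L$, and $\bar x=y^i$ on $U_i\cap G$. The helpers outside $F\cup W_1$ keep their original integral coordinates.

By \eqref{eq:parts}, the numbers $\mu_i=(x^i-y^i)(V)$ satisfy $\mu_0\leq2m+K$ and $\mu_{i+1}=\mu_i/2+K$. As $K\leq2^{-i}m$ for $i\leq L$, we get $\mu_i\leq4m2^{-i}$. Let $e^i\geq0$ be the restriction of $\bar x-y^i$ to $A$. Then
\begin{equation}\label{eq:sizes}
 q_i\leq\frac{4m2^{-i}}{K},\qquad q_L<8,\qquad e^i(A)\leq(\bar x-y^i)(V)=\mu_i+(L-i)K\leq5m2^{-i}.
\end{equation}

\emph{Step 3: fusion.} Let $T\in\T_i$. When $T$ is formed, it is tight, so
\begin{equation}\label{eq:fused}
 g(S)\geq g(T)\quad\text{for all }S\subseteq T\text{ that meet }A,\qquad\text{and}\qquad g(T)\leq k.
\end{equation}
Afterwards, the only changes inside $T$ are increases of active coordinates. These preserve \eqref{eq:fused}.

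Suppose that $T'\in\T_{i-1}$ and $T\in\T_i$ share an active user, where $1\leq i\leq L$. At $x^i$, submodularity and \eqref{eq:fused} for $T'$ give $g(T\cup T')\leq g(T)$. So $T\cup T'$ is a tight subset of $U_i$, and $T'\subseteq T$ by maximality. This inclusion also holds for $i=L+1$. We call such a set $T'$ a \emph{child} of $T$. The traces of the children partition the trace of $T$.

\emph{Step 4: sparsification.} Consider the following constraints on a vector $z$.
\begin{itemize}
\item[(C0)] $g_z(S)\geq0$ for all $S\subseteq G$.
\item[(C1)] For $0\leq i\leq L+1$ and $T\in\T_i$: $g_z(T)=g_{\bar x}(T)$, and $g_z(S)\geq g_{\bar x}(T)$ for all $S\subseteq T$ that meet $A$.
\item[(C2)] For $1\leq i\leq L$: $g_z(S)\geq\theta_i\tau(S)-e^i(S\cap A)$ for all $S\subseteq U_i$ whose trace is a union, possibly empty, of traces of members of $\T_{i-1}$.
\end{itemize}
The vector $\bar x$ satisfies them, by \eqref{eq:F}, \eqref{eq:fused} and \eqref{eq:y}. Sparsify $\bar x$ on $F'$ subject to (C0)--(C2), and call the result $z$. Constraints (C0) and (C1) for $T=V$ give $z\in\Fe(J,k-(L+1)K)$.

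Let $E=F(z)\cap F'$. Since $F(z)\subseteq F\cup W_1$, each element of $E$ is the only fractional helper in its cell. We now bound $|E|$ by \eqref{eq:vertex} and Lemma~\ref{lem:ring}. Every ring used below is full for $z$. Indeed, on an interval with constant trace and constant $\tau$ between two of its members, all sets are subject to the same lower bound on $g_z$, and the ring contains exactly those that attain it.

\emph{Step 5: the constraints (C0) and (C2).} The sets that meet (C0) with equality form a ring containing $\emptyset$, which contributes at most $D$ to the rank. For each $i$, the sets that meet (C2) with equality also form a ring containing $\emptyset$, because $JH-\theta_i\tau$ is submodular. This ring contributes at most $q_{i-1}+D$.

\emph{Step 6: the constraints (C1).} For $T\in\T_i$, let $\Sa_T$ be the family of all $S\subseteq T$ that meet $A$ and have $g_z(S)=g_z(T)$. It is closed under unions and intersections of members with intersecting traces. If $i=0$, its members do not meet $E$, because $\bar x=y^0$ is integral on $U_0\cap G$.

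Let $i\geq1$, and let $S\in\Sa_T$ share an active user with a child $T'$ of $T$. By (C1) and submodularity,
\[
 g_z(T)+g_z(T')\leq g_z(S\cup T')+g_z(S\cap T')\leq g_z(S)+g_z(T').
\]
So $S\cup T'\in\Sa_T$ and $S\cap T'\in\Sa_{T'}$. Moreover, $\chi_S=\chi_{S\cup T'}+\chi_{S\cap T'}-\chi_{T'}$. By induction on $i$, it therefore suffices to count those members of $\Sa_T$ that contain every child with which they share an active user. They satisfy the hypotheses of Lemma~\ref{lem:cover}, with the traces of the children as atoms.

Apply that lemma to every $T\in\T_i$. We obtain at most $q_{i-1}$ rings in total, with largest members $M_j$, and each atom lies in at most $\ell$ of the $M_j$. By Lemma~\ref{lem:ring}, these rings contribute at most $\ell q_{i-1}+\sum_j\tau(M_j)$. For $i=L+1$, the last sum is at most $8D$. For $i\leq L$, constraint (C2) applies to each $M_j$, and $g_z(M_j)\leq k$. With \eqref{eq:sizes}, this gives
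\[
 \sum_j\tau(M_j)\leq\frac{q_{i-1}k+\ell\,e^i(A)}{\theta_i}\leq\Big(\frac{8k}{K}+5\ell\Big)\frac ms .
\]

\emph{Step 7: the total.} By \eqref{eq:sizes}, $\sum_{i=0}^Lq_i\leq8m/K$. Adding \eqref{eq:excluded} to the contributions in Steps 5 and 6, and then using \eqref{eq:cond}, we obtain
\[
 |F(z)|\leq\frac{8(\ell+1)m}{K}+\ell\Big(\frac{8k}{K}+5\ell\Big)\frac ms+(2s+\ell+11)D\leq\frac m8+\frac m8+\frac m4 .
\]
Finally, add $(\ell-L-1)K$ to one active coordinate, as in \eqref{eq:moves}.
\end{IEEEproof}

\subsection{Completing the Proof}

\emph{Part (a).} Take $K$ and $s$ as in Algorithm~\ref{algo:round}, and let $J_0=n-16s\ell^2$. Since $s\leq150\ell^3/\epsilon$, we have $16s\ell^2\leq\epsilon n/2$. Thus $J_0\geq(1-\epsilon/2)n\geq s\ell$, and
\[
 J_0C-\ell^2K\geq(1-\epsilon)nC-128\ell^3 .
\]
It remains to show that $nC_n\geq J_0C-\ell^2K$. As $C_n\geq0$, we may assume $J_0C>\ell^2K$.

The loop runs only while $m\geq K\geq256$, and initially $m\leq|V|$. So there are at most $\ell-1$ halving iterations, and $k\geq\ell K$ throughout. Also $k\leq nC$, which gives $k/K\leq2\ell^2/\epsilon$ and
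\[
 8\ell\Big(\frac{8k}{K}+5\ell\Big)\leq\frac{128\ell^3}{\epsilon}+40\ell^2\leq s .
\]
If the test on $\kappa$ fails for every $j$, then $D\leq m/(16s)$. Hence \eqref{eq:cond} holds whenever Lemma~\ref{lem:halve} is called.

Every other iteration multiplies $m$ by at most $1-1/(16s\ell)$, by Lemma~\ref{lem:link}. There are at most $1+16s\ell\ln|V|\leq16s\ell^2$ such iterations, so $J\leq n$ throughout. When the loop ends, $m<K$, and Lemma~\ref{lem:basic}(b) gives
\[
 nC_n\geq J_0C-(\ell-1)\ell K-K-1\geq J_0C-\ell^2K .
\]

\emph{Part (b).} Put $p=4(t+3)$ and $J_0=n-p\ell^2$. If $J_0\leq0$, the claim follows from $C_n\geq0$. Otherwise, start from a vector in $\Fe(J_0,J_0C)$ and repeat the following while $m\geq4t^2$. If some $\kappa(X_j)\geq m/(p\ell)$, add a chunk by Lemma~\ref{lem:link}. As above, this happens at most $p\ell^2$ times.

If not, then $D\leq m/p$. Let $F'$ consist of the elements of $F$ whose cell does not meet $W_0$, so that $|F\setminus F'|\leq2D$. Sparsify on $F'$ subject to \eqref{eq:F}. The constraints that hold with equality are covered by $t+1$ full rings: the tight sets containing $a$, for each $a\in A$, and the subsets of $G$ with zero slack. By \eqref{eq:vertex} and Lemma~\ref{lem:ring}, the number of fractional helpers drops to at most
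\[
 t(t+D)+D+2D=t^2+(t+3)D\leq m/2 .
\]
Neither operation changes $k=J_0C$. At the end $m\leq4t^2-1$, and Lemma~\ref{lem:basic}(b) gives $nC_n\geq J_0C-4t^2$. \hfill$\blacksquare$

\end{document}
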